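# An Implicitly Smoothed Exact Penalty Function That Is Differentiable without Linear Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable exact penalty functions are classically built from a continuous multiplier function, and they require linearly independent constraint gradients. This paper removes that requirement. For a nonlinear program whose data have bounded and locally Lipschitz second derivatives, we define a penalty function by one concave maximization over a box. It uses the values and gradients of the data at the current point and a bound on their second derivatives. Without any constraint qualification, it has a locally Lipschitz gradient and the same stationary points, local minimizers and global minimizers as the $\ell_1$ penalty function. It is locally exact for all objectives, with a threshold proportional to their slope, if and only if the constraints have a local error bound. A conjugate projection gradient method based on it converges Q-quadratically near any K-T point satisfying a second-order sufficient condition, provided that the penalty parameter is large enough. The multiplier in this condition may depend on the direction. The results are applied to complementarity constraints at degenerate points.

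## Keywords

Differentiable Exact Penalty Function, Multiplier Function, Implicit Smoothing, Complementarity Constraints, Global Convergence, Superlinear Convergence

## 1. Introduction

Consider the mathematical program with complementarity constraints (MPCC)

$$\min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\qquad 0\le G(x,y)\perp y\ge 0 .\tag{1.1}$$

Zhang, Sun, Zhu and Fang [1] approach (1.1) through an exact penalty and a continuous multiplier function, and they treat the smoothing parameter as an unknown. Their analysis assumes linearly independent constraint gradients. It also excludes accumulation points with $y_j=G_j=0$, where their penalty is not differentiable. We ask whether an implicit smoothing parameter can give a penalty function that is exact and differentiable without such assumptions.

This question concerns every nonlinear program

$$\min_{z\in R^N} f(z)\quad\text{s.t.}\quad r_i(z)\le 0,\ i\in I,\qquad r_i(z)=0,\ i\in E,\tag{1.2}$$

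where $I$ and $E$ partition $\{1,\dots,q\}$. Let $X$ be the feasible set, and put

$$v(z)=\sum_{i\in I}\max\{r_i(z),0\}+\sum_{i\in E}|r_i(z)|,\qquad \theta_c=f+cv .\tag{1.3}$$

The nondifferentiable function $\theta_c$ is exact at a local solution, for some $c$, precisely when the problem is calm there [2]. Much more has been required of differentiable exact penalty functions. Those of Fletcher [3], Glad and Polak [4], Di Pillo and Grippo [5] and Lucidi [6] substitute a multiplier function into an augmented Lagrangian, and they need the linear independence constraint qualification (LICQ).

Several ways around LICQ have been tried. In [7], Fletcher's multipliers are regularized, and the regularization is driven to zero by an outer iteration. Redundant equalities are admitted in [8] under a condition of constant rank type. The functions in [9] [10] have an additional variable, but in general they are not differentiable at the solution. The Moreau envelope of $\theta_c$ (see [11]) is smooth, and so is the forward-backward envelope [12] when $X$ is convex. Evaluating them, however, means solving a problem that contains the nonlinear constraints themselves.

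Let $L(z,\lambda)=f(z)+\lambda^Tr(z)$ and $\Lambda_c=[0,c]^I\times[-c,c]^E$. We study

$$P_c(z)=\max_{\lambda\in\Lambda_c}\left\{L(z,\lambda)-\frac{\|\nabla_zL(z,\lambda)\|^2}{2\rho(\lambda)}\right\},\qquad \rho(\lambda)=\ell\left(3-\frac{\|\lambda\|^2}{qc^2}\right),\tag{1.4}$$

where $\ell$ is the curvature bound in (2.1) below.

With constant $\rho$, the expression in braces is the dual penalty function of Han and Mangasarian [13]. Its maximum is then the value of the prox-linear subproblem [11], which need not be differentiable. The new ingredient is the concave dependence of $\rho$ on $\lambda$. It acts as a dual smoothing in the sense of [14], with a parameter that is determined together with the step and is proportional to its squared length. The maximizer $\lambda$ may still be discontinuous, but it varies slowly enough for $\nabla P_c$ to be locally Lipschitz.

Under the smoothness assumption H 2.1, we prove the following.

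- $P_c$ has a locally Lipschitz gradient, and it has the same stationary points and minimizers as $\theta_c$. No constraint qualification is used (Theorems 2.1 and 3.1).
- $P_c$ is locally exact for all objectives, with a threshold proportional to their slope, if and only if a local error bound holds. This bound is also necessary for any other penalty that is Lipschitz in the constraint values and does not exceed $f$ at feasible points (Theorem 3.2).
- A descent method for $P_c$ has the usual global properties when its iterates are bounded (Theorem 4.1). For large $c$, it is locally Q-quadratic at K-T points satisfying a second-order sufficient condition (Theorem 5.1).

To our knowledge, (1.4) is the first continuously differentiable penalty function built from first-order data at one point that is exact whenever $\theta_c$ is.

The closest results on the convergence rate are [15] and [16]. Stabilized SQP [15] needs the second-order condition for a single multiplier, and a dual starting point near that multiplier. The method in [16] lets the multiplier depend on the direction, but it assumes the Mangasarian-Fromovitz condition and has nonconvex subproblems. Our method needs none of these. In return, it solves up to $N+3$ convex subproblems per iteration.

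## 2. Preliminaries and Algorithm

The following assumption is in force throughout.

**H 2.1.** The functions $f$ and $r_i$ have locally Lipschitz second derivatives. There are $\alpha,\beta>0$ such that, for all $z\in R^N$ and $\lambda\in R^q$,

$$\|\nabla^2f(z)\|\le\alpha,\qquad \Big\|\sum_i\lambda_i\nabla^2r_i(z)\Big\|\le\beta\|\lambda\| .$$

**Remark 2.1.** The two bounds do not restrict local statements. They hold once the data are multiplied by a smooth cutoff function equal to one on a given ball. Inside that ball, $P_c$ is still given by (1.4) with the original data.

Norms are Euclidean unless marked otherwise, and $\nabla$ refers to $z$. Let $A(z)$ be the $q\times N$ Jacobian of $r$, and denote

$$H(z,\lambda)=\nabla^2L(z,\lambda),\qquad D=c\sqrt q,\qquad \ell=\alpha+\beta D,\qquad \sigma=\ell/D^2 .\tag{2.1}$$

Then $A$ is $\beta$-Lipschitz and $\rho(\lambda)=3\ell-\sigma\|\lambda\|^2$. For $\lambda\in\Lambda_c$ we have

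$$\|\lambda\|\le D,\qquad \|H(z,\lambda)\|\le\ell,\qquad 2\ell\le\rho(\lambda)\le3\ell .\tag{2.2}$$

We use two standard results, which can be found in [17].

- *Danskin's theorem.* Let $\Lambda$ be compact, and let $\psi$ and $\nabla\psi$ be continuous. The derivative of $\max_{\lambda\in\Lambda}\psi(\cdot,\lambda)$ at $z$ in direction $h$ is the maximum of $\nabla\psi(z,\lambda)^Th$ over the maximizers $\lambda$.
- *Hoffman's lemma.* If an affine map $F$ has a zero in a polyhedron $\Phi$, there is $C$ with $\operatorname{dist}(\lambda,\Phi\cap F^{-1}(0))\le C\|F(\lambda)\|$ for all $\lambda\in\Phi$.

**Definition 2.1.** A point $z$ is *stationary for* $\theta_c$ if some $\lambda\in\Lambda_c$ satisfies

$$\nabla L(z,\lambda)=0,\qquad \lambda^Tr(z)=cv(z).\tag{2.3}$$

Stationarity for $v$ is the case $f=0$, $c=1$.

We have $\theta_c=\max_{\lambda\in\Lambda_c}L(\cdot,\lambda)$. By Danskin's theorem and separation, $z$ is therefore stationary if and only if all directional derivatives of $\theta_c$ at $z$ are nonnegative. A feasible stationary point is a Kuhn-Tucker (K-T) point of (1.2).

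Let $\psi(z,\lambda)$ be the expression in braces in (1.4), and define

$$S(z,d,\lambda)=L(z,\lambda)+\nabla L(z,\lambda)^Td+\tfrac12\rho(\lambda)\|d\|^2 .$$

We write $\mathcal N(\lambda)$ for the normal cone of $\Lambda_c$ at $\lambda$.

**Lemma 2.1.** The function $\psi(z,\cdot)$ is concave on $\Lambda_c$. A vector $\lambda\in\Lambda_c$ maximizes it if and only if some $d$ satisfies

$$\nabla L(z,\lambda)+\rho(\lambda)d=0,\tag{2.4}$$

$$r(z)+A(z)d-\mu\lambda\in\mathcal N(\lambda),\qquad \mu=\sigma\|d\|^2 .\tag{2.5}$$

In that case $P_c(z)=\max_{\lambda'\in\Lambda_c}S(z,d,\lambda')$, and

$$\theta_c(z+d)+\tfrac{\ell}{2}\|d\|^2\ \le\ P_c(z)\ \le\ \theta_c(z)-\ell\|d\|^2 .\tag{2.6}$$

*Proof.* We have $\psi=\min_dS$, and the minimizer is given by (2.4). Since $S$ is concave in $\lambda$, so is $\psi$. At the minimizing $d$, the $\lambda$-gradients of $\psi$ and $S$ both equal the vector in (2.5). Thus (2.5) is the optimality condition both for $\psi(z,\cdot)$ and for $S(z,d,\cdot)$. This proves everything except (2.6).

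By (2.2), $L(z+d,\lambda')+\frac\ell2\|d\|^2\le S(z,d,\lambda')$ for all $\lambda'\in\Lambda_c$. Maximizing over $\lambda'$ gives the left inequality. The right one follows from $P_c(z)=L(z,\lambda)-\frac12\rho(\lambda)\|d\|^2$. ∎

The number $\mu$ in (2.5) is the implicit smoothing parameter. The next lemma is the main estimate of the paper.

**Lemma 2.2.** Let $(d,\lambda)$ and $(d',\lambda')$ solve (2.4)-(2.5) at $z$ and $z'$, respectively. Put $a=\big((\|d\|^2+\|d'\|^2)/2\big)^{1/2}$. Then

$$\|d'-d\|\le3\|z'-z\|,\qquad a\,\|\lambda'-\lambda\|\le4D\|z'-z\| .\tag{2.7}$$

*Proof.* Denote

$$h=z'-z,\quad e=d'-d,\quad \delta=\lambda'-\lambda,\quad \Delta=\rho(\lambda')-\rho(\lambda),\quad t=a\|\delta\|/D .$$

Let $\bar d,\bar\lambda,\bar\rho$ be the means of the two values of $d,\lambda,\rho$. Then $\Delta=-2\sigma\delta^T\bar\lambda$ and $\|\bar d\|\le(\|d\|+\|d'\|)/2\le a$. Hence

$$|\Delta|\,\|\bar d\|\le2\ell t,\qquad \beta a\|\delta\|\le\ell t,\qquad \sigma a^2\|\delta\|^2=\ell t^2.\tag{2.8}$$

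Let $B=\int_0^1A(z+\tau h)\,d\tau$. Then $r(z')-r(z)=Bh$, and both $A(z)$ and $A(z')$ lie within $\beta\|h\|/2$ of $B$. Subtracting the two equations (2.4) gives

$$B^T\delta=-\bar\rho e-\Delta\bar d-\eta,\tag{2.9}$$

where

$$\eta=\nabla f(z')-\nabla f(z)+(A(z')-B)^T\lambda'-(A(z)-B)^T\lambda,\qquad \|\eta\|\le\ell\|h\| .$$

Apply monotonicity of the normal cone to the two inclusions (2.5):

$$\sigma\,\delta^T\big(\|d'\|^2\lambda'-\|d\|^2\lambda\big)\le\delta^T\big(Bh+A(z')d'-A(z)d\big).$$

Since $\|d'\|^2\lambda'-\|d\|^2\lambda=a^2\delta+2(\bar d^Te)\bar\lambda$, the left side equals $\ell t^2-\Delta\bar d^Te$. The right side is at most $\delta^TB(h+e)+\beta a\|\delta\|\|h\|$. With (2.8) and (2.9), we get

$$\ell t^2-\Delta\bar d^Te\le-(\bar\rho e+\Delta\bar d+\eta)^T(h+e)+\ell t\|h\| .$$

The term $\Delta\bar d^Te$ cancels, which leaves

$$\ell t^2+\bar\rho\|e\|^2\le-\bar\rho\,e^Th-\Delta\bar d^Th-\eta^T(h+e)+\ell t\|h\| .$$

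Now use (2.2) and (2.8), and divide by $\ell$:

$$t^2+2\|e\|^2\le4\|e\|\|h\|+3t\|h\|+\|h\|^2 .$$

Equivalently, $(t-\frac32\|h\|)^2+2(\|e\|-\|h\|)^2\le\frac{21}4\|h\|^2$. Therefore $t\le4\|h\|$ and $\|e\|\le3\|h\|$. ∎

Taking $z'=z$ shows that $d=d(z)$ is unique, and that $\lambda$ is unique whenever $d(z)\ne0$. The map $d$ is 3-Lipschitz on $R^N$.

**Theorem 2.1.** Under H 2.1, $P_c$ is continuously differentiable on $R^N$. For every maximizer $\lambda$ in (1.4),

$$\nabla P_c(z)=H(z,\lambda)d(z)-\rho(\lambda)d(z),\qquad \ell\|d(z)\|\le\|\nabla P_c(z)\|\le4\ell\|d(z)\| .\tag{2.10}$$

If the maps $H(\cdot,\lambda)$, $\lambda\in\Lambda_c$, are $M$-Lipschitz on a bounded set $V$, then $\nabla P_c$ is Lipschitz on $V$ with constant $24\ell+M\sup_V\|d\|$.

*Proof.* At a maximizer, (2.4) gives $\nabla\psi(z,\lambda)=H(z,\lambda)d-\rho(\lambda)d$. This vector does not depend on the maximizer, because either $d=0$ or $\lambda$ is unique. By Danskin's theorem it is the Gâteaux derivative of $P_c$. The inequalities in (2.10) follow from (2.2).

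For $z,z'\in V$, keep the notation of Lemma 2.2, and let $\bar H$ be the mean of $H(z,\lambda)$ and $H(z',\lambda')$. Then

$$\nabla P_c(z')-\nabla P_c(z)=(\bar He-\bar\rho e)+\big(H(z',\lambda')-H(z,\lambda)\big)\bar d-\Delta\bar d .$$

The three terms have norms at most $4\ell\|e\|$, $\ell t+M\|h\|\|\bar d\|$ and $2\ell t$. Lemma 2.2 now gives the stated constant. In particular, the derivative is continuous. ∎

**Example 2.1.** The constraints $z_3-z_1^2\le0$, $z_3-z_2^2\le0$ satisfy the Mangasarian-Fromovitz condition everywhere.

For $f=-z_3$ and $\tau\neq 0$, the points $(0,\tau,0)$ and $(\tau,0,0)$ are K-T points with unique multipliers $(1,0)$ and $(0,1)$. So no continuous multiplier function in the sense of [1, Definition 2.2] exists.

For $f=z_1-z_3$ and $c\ge1$, replace $\rho(\lambda)$ in (1.4) by a constant $\rho$. At $z=0$, every $\lambda\ge0$ with $\lambda_1+\lambda_2=1$ is a maximizer, and $\partial\psi/\partial z_1=1+2\lambda_1/\rho$. By Danskin's theorem the maximum is not differentiable. Thus Theorem 2.1 fails for constant $\rho$.

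We now state the method. Algorithm A fits Euler's identity for a homogeneous function of degree two, an idea due to Jacobson and Oksman [18]. A related use of several linear equations per step appears in [19]. For a quadratic function, the directions $u_j$ below are conjugate.

*Algorithm A* (input: $z$, $c$ and a radius $R>0$):

Step 1. For $j=1,\dots,N$, choose a unit vector $u_j$ orthogonal to $w_1,\dots,w_{j-1}$, for instance by projection. Compute

$$w_j=\nabla P_c(z+Ru_j)-\nabla P_c(z),$$

$$b_j=R\,\nabla P_c(z+Ru_j)^Tu_j-2\big(P_c(z+Ru_j)-P_c(z)\big).$$

Step 2. If the $w_j$ are linearly independent, return the solution $s$ of $w_j^Ts=b_j$, $j=1,\dots,N$. Otherwise return nothing.

*Algorithm B:*

Step 0. Choose $z^1\in R^N$ and $c>0$. Set $K=1$ and $k=1$.

Step 1. Compute $d^k=d(z^k)$ and $\gamma_k=\|\nabla P_c(z^k)\|$. If $c\gamma_k<v(z^k)$, double $c$, update (2.1), set $z^{k+1}=z^k$ and go to Step 4. Otherwise, if $\gamma_k=0$, stop.

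Step 2. Run Algorithm A at $z^k$ with $R_k=\min\{K\gamma_k,\gamma_k^{2/3}\}$. Call the iteration *successful* if a vector $s^k$ is returned and

$$\|s^k\|\le R_k,\qquad \|\nabla P_c(z^k+s^k)\|\le K^3\gamma_k^2 .\tag{2.11}$$

Step 3. If the iteration is successful, let $z^{k+1}$ be whichever of $z^k+s^k$ and $z^k+d^k$ has the smaller value of $P_c$. Otherwise set $z^{k+1}=z^k+d^k$ and double $K$.

Step 4. Increase $k$ by one and return to Step 1.

The test in Step 1 is of the kind used in [4]. No line search is needed: whenever Step 3 is executed, (2.6) and (2.10) give

$$P_c(z^{k+1})\le\theta_c(z^k+d^k)\le P_c(z^k)-\frac{\gamma_k^2}{32\ell}.\tag{2.12}$$

## 3. Exactness

**Theorem 3.1.** Under H 2.1, the following statements hold for every $c>0$.

(1) $\nabla P_c(z)=0$ if and only if $z$ is stationary for $\theta_c$. At such points $P_c(z)=\theta_c(z)$.

(2) $P_c$ and $\theta_c$ have the same local minimizers, the same global minimizers and the same infimum.

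(3) Suppose that $\theta_c(z)\ge\theta_c(z^*)+\kappa\|z-z^*\|^2$ near $z^*$, where $\kappa>0$. Then $P_c(z)\ge P_c(z^*)+\kappa_0\|z-z^*\|^2$ near $z^*$, with $\kappa_0=\frac12\min\{\kappa,\alpha/2\}$.

*Proof.* (1) For $d=0$, the system (2.4)-(2.5) is (2.3). Since $d(z)$ is unique, $z$ is stationary exactly when $d(z)=0$. Now apply (2.10) and (2.6).

(2) A local minimizer $z^*$ of either function satisfies $d(z^*)=0$ and $P_c(z^*)=\theta_c(z^*)$. If it minimizes $P_c$, then it minimizes $\theta_c\ge P_c$. If it minimizes $\theta_c$, we use $\|z+d(z)-z^*\|\le4\|z-z^*\|$ and obtain, for $z$ near $z^*$,

$$P_c(z)\ge\theta_c(z+d(z))\ge\theta_c(z^*)=P_c(z^*).$$

The same argument applies to global minimizers. The infima agree by (2.6).

(3) Put $h=z-z^*$. For small $h$, (2.6) gives

$$P_c(z)-P_c(z^*)\ge\kappa\|h+d(z)\|^2+\tfrac\alpha2\|d(z)\|^2\ge\kappa_0\|h\|^2 .\qquad∎$$

To compare $P_c$ with other penalty functions, we consider how they respond when $r$ is replaced by $r+\xi$, $\xi\in R^q$.

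**Definition 3.1.** Let $z^*\in X$. A *penalty rule of modulus $c$* is a function $W(z,\xi)$, defined near $(z^*,0)$, with two properties:

- $W(z,\xi)\le f(z)$ whenever $z$ is feasible for the constraints $r+\xi$;
- $W(z,0)\le W(z,\xi)+c\|\xi\|_1$.

It is *exact at* $z^*$ if $z^*$ is a local minimizer of $W(\cdot,0)$ and $W(z^*,0)=f(z^*)$.

Both $\theta_c$ and $P_c$ define rules of modulus $c$. Under LICQ, Fletcher's function defines a rule of some finite modulus. Non-Lipschitz penalties such as $f+c\sqrt v$ are not covered.

**Lemma 3.1.** If some penalty rule of modulus $c$ is exact at $z^*$, then $P_c$ is exact at $z^*$.

*Proof.* Each $z$ near $z^*$ is feasible for a shift $\xi$ with $\|\xi\|_1=v(z)$. Hence $f(z^*)\le W(z,0)\le\theta_c(z)$, and Theorem 3.1 applies. ∎

**Theorem 3.2.** Fix constraints satisfying H 2.1 and a point $\bar z\in X$. By an objective we mean any $f$ satisfying H 2.1. The following statements are equivalent.

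(1) The *error bound* holds at $\bar z$: for some $\kappa>0$, $\operatorname{dist}(z,X)\le\kappa v(z)$ for all $z$ near $\bar z$.

(2) There are $\kappa'>0$ and an open ball $U$ centered at $\bar z$ with the following property. For every objective and every $c>\kappa'\sup_U\|\nabla f\|$, the zeros of $\nabla P_c$ in $U$ are exactly the K-T points of (1.2) in $U$, and the local minimizers of $P_c$ in $U$ are exactly the local solutions of (1.2) in $U$.

(3) There are $\kappa'>0$ and such a ball $U$ with the following property. For every objective, every $c>\kappa'\sup_U\|\nabla f\|$ and every local solution $z^*\in U$, some penalty rule of modulus $c$ is exact at $z^*$.

*Proof.* We write $\hat z$ for a point of $X$ nearest to $z$.

(1) ⇒ (2). Choose $U$ so that the error bound and the inequality $\beta\sqrt q\,\kappa^2v\le1$ hold on $U$. Let $\kappa'=2\kappa$ and $\Gamma=\sup_U\|\nabla f\|$.

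Suppose that $z\in U$ and $\nabla P_c(z)=0$, and take $\lambda$ from (2.3). Taylor's formula gives

$$0\ge\lambda^Tr(\hat z)\ge cv(z)-\Gamma\kappa v(z)-\tfrac12\beta D\kappa^2v(z)^2\ge\big(\tfrac c2-\Gamma\kappa\big)v(z).$$

So $z$ is feasible, and hence it is a K-T point. If $z$ is a local minimizer of $P_c$, then it locally minimizes $\theta_c$, and so it is a local solution.

Conversely, let $z^*\in U\cap X$. For $z$ near $z^*$, we have $\|\hat z-z^*\|\le2\|z-z^*\|$ and

$$\theta_c(z)\ge f(\hat z)+(c-\Gamma\kappa)v(z)\ge f(\hat z).$$

If $z^*$ is a local solution, it therefore locally minimizes $\theta_c$ and $P_c$. If $z^*$ is a K-T point with multiplier $\lambda^*$, then

$$f(\hat z)\ge L(\hat z,\lambda^*)\ge f(z^*)-O(\|z-z^*\|^2).$$

Thus all directional derivatives of $\theta_c$ at $z^*$ are nonnegative, and $\nabla P_c(z^*)=0$.

(2) ⇒ (3). Take the rule defined by $P_c$.

(3) ⇒ (1). Fix $c=\kappa'+1$. Let $z\notin X$ be close to $\bar z$, and put $\tau=\|z-\hat z\|$. The objective $f(z')=(\|z'-z\|^2+\tau^2)^{1/2}$ satisfies H 2.1 and $\|\nabla f\|\le1$. It attains its minimum over $X$ at $\hat z\in U$.

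By Lemma 3.1 and Theorem 3.1, some $\lambda\in\Lambda_c$ satisfies $\lambda^Tr(\hat z)=0$ and $A(\hat z)^T\lambda=(z-\hat z)/(\sqrt2\,\tau)$. Therefore, when $\tau$ is small,

$$cv(z)\ge\lambda^Tr(z)\ge\frac{\tau}{\sqrt2}-\frac{\beta D}{2}\tau^2\ge\frac\tau2 .\qquad∎$$

**Remark 3.1.** $P_c$ is differentiable in $z$, but in general not in the shift $\xi$. This cannot be avoided. Let (1.2) be convex, with solution $z^*$ and optimal value $\operatorname{val}(\xi)$. Suppose that a function $W$ satisfies $W(z^*,\xi)\ge\operatorname{val}(\xi)$ near $\xi=0$, with equality at $0$. Each multiplier $\lambda$ satisfies $\operatorname{val}(\xi)\ge\operatorname{val}(0)+\lambda^T\xi$, so it equals $\nabla_\xi W(z^*,0)$ if this gradient exists. Hence a formula that is smooth in the data and preserves optimal values forces the multiplier to be unique.

**Remark 3.2.** Theorems 2.1 and 3.1 use only that $\Lambda_c$ is convex, compact and contained in the ball of radius $D$. They remain true when $cv$ is replaced by any finite sublinear function of $r$, such as a multiple of the distance to a closed convex cone.

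## 4. Global Convergence

If Algorithm B stops at $z^k$, then $\gamma_k=v(z^k)=0$, and $z^k$ is a K-T point. For infinite runs we assume the following.

**H 4.1.** The sequence $\{z^k\}$ is bounded.

**Theorem 4.1.** Under H 2.1 and H 4.1, one of two cases occurs.

(1) The parameter $c$ is eventually constant, and every accumulation point of $\{z^k\}$ is a K-T point of (1.2).

(2) The parameter $c$ is doubled infinitely often. Every accumulation point of the corresponding iterates is either an infeasible stationary point of $v$, or a feasible point at which the error bound fails.

*Proof.* If $c$ is eventually constant, (2.12) gives $\gamma_k\to0$. Step 1 then gives $v(z^k)\le c\gamma_k\to0$, and (1) follows from Theorem 3.1.

Otherwise, consider iterates $z\to\bar z$ at which $c$ is doubled, with solutions $(d,\lambda)$ of (2.4)-(2.5). Along them, $c\to\infty$, $v(z)>0$ and $\ell\|d\|<v(z)/c$. Choose $\lambda^\circ\in\Lambda_c$ with $L(z,\lambda^\circ)=\theta_c(z)$. Since $\|\nabla L(z,\lambda^\circ)\|=O(c)$, Lemma 2.1 gives

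$$L(z,\lambda)\ge P_c(z)\ge S(z,d,\lambda^\circ)\ge\theta_c(z)-O\big(v(z)/\ell\big).$$

Also $\|\nabla L(z,\lambda)\|\le3\ell\|d\|\to0$. Hence $\nu=\lambda/c\in\Lambda_1$ satisfies

$$v(z)\ge\nu^Tr(z)\ge(1-o(1))\,v(z),\qquad A(z)^T\nu\to0 .$$

Passing to a limit of $\nu$ shows that $\bar z$ is stationary for $v$.

Suppose that $\bar z$ is feasible and satisfies the error bound. Then the nearest feasible points satisfy $\|\hat z-z\|\le\kappa v(z)\to0$, and eventually

$$0\ge\nu^Tr(\hat z)\ge\nu^Tr(z)-o(v(z))>0 .$$

This is a contradiction. ∎

## 5. Superlinear Convergence

For $z^*\in X$, let $C(z^*)$ be the cone of directions $h$ satisfying

$$\nabla f(z^*)^Th\le0,\qquad \nabla r_i(z^*)^Th=0\ \ (i\in E),\qquad \nabla r_i(z^*)^Th\le0\ \ (i\in I,\ r_i(z^*)=0).$$

**H 5.1.** The point $z^*$ is a K-T point of (1.2). For each nonzero $h\in C(z^*)$, some K-T multiplier $\lambda$ satisfies $h^TH(z^*,\lambda)h>0$.

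The multiplier set may be unbounded, and strict complementarity is not required. The first lemma is standard (see [17]); we include its short proof.

**Lemma 5.1.** Under H 5.1, there are $c_0,\kappa>0$ such that $\theta_c(z)\ge f(z^*)+\kappa\|z-z^*\|^2$ near $z^*$ for all $c\ge c_0$.

*Proof.* Since $\theta_c$ increases with $c$, it suffices to find one such $c$. If there is none, there are points $z_k=z^*+\tau_kh_k$ with $\tau_k\downarrow0$, $\|h_k\|=1$, $h_k\to h$ and $\theta_k(z_k)<f(z^*)+\tau_k^2/k$. Then $v(z_k)=o(\tau_k)$ and $\nabla f(z^*)^Th\le0$, so $h\in C(z^*)$. Take $\lambda$ from H 5.1. For large $k$,

$$\theta_k(z_k)\ge L(z_k,\lambda)=f(z^*)+\tfrac12\tau_k^2\,h^TH(z^*,\lambda)h+o(\tau_k^2),$$

which is a contradiction. ∎

The function $P_c$ need not have a Hessian at $z^*$. The following approximate Euler identity replaces the second-order Taylor expansion.

**Lemma 5.2.** Let $c>0$ and $\nabla P_c(z^*)=0$. Then, as $z\to z^*$,

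$$\nabla P_c(z)^T(z-z^*)=2\big(P_c(z)-P_c(z^*)\big)+O(\|z-z^*\|^3).\tag{5.1}$$

*Proof.* Let $h=z-z^*$, let $(d,\lambda)$ solve (2.4)-(2.5) at $z$, and write $H=H(z,\lambda)$. By Lemma 2.2, $\|d\|\le3\|h\|$. The normal vector in (2.5) is therefore

$$\omega=r(z^*)+A(z^*)(h+d)+O(\|h\|^2).\tag{5.2}$$

By (2.4), we also have

$$p:=\nabla L(z^*,\lambda)=\nabla L(z,\lambda)-Hh+O(\|h\|^2)=O(\|h\|).\tag{5.3}$$

Let $\Phi$ be the face of the box $\Lambda_c$ whose relative interior contains $\lambda$, and let $h$ be small. If $r_i(z^*)\ne0$, then $\omega_i$ has the same sign as $r_i(z^*)$. So on $\Phi$ the $i$th coordinate is fixed at the endpoint that maximizes its product with $r_i(z^*)$. It follows that

$$L(z^*,\lambda')=\theta_c(z^*)=P_c(z^*)\qquad\text{for all }\lambda'\in\Phi.\tag{5.4}$$

The box has finitely many faces. On those that contain no zero of the affine map $\nabla L(z^*,\cdot)$, the norm of this map has a positive lower bound. By (5.3), $\Phi$ must contain a zero when $h$ is small. Hoffman's lemma then gives $\tilde\lambda\in\Phi$ with $\nabla L(z^*,\tilde\lambda)=0$ and $\delta:=\lambda-\tilde\lambda=O(\|h\|)$.

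We have $A(z^*)^T\delta=p$, and $\delta^Tr(z^*)=0$ by (5.4). Also $\delta^T\omega=0$, because $\omega$ is normal to $\Lambda_c$ at a relative interior point of $\Phi$. Multiplying (5.2) by $\delta$ yields

$$p^T(h+d)=O(\|h\|^3).\tag{5.5}$$

Finally, $P_c(z)=L(z,\lambda)+\frac12\nabla L(z,\lambda)^Td$ and $\nabla P_c(z)=\nabla L(z,\lambda)+Hd$. By (5.4) and Taylor's formula,

$$P_c(z^*)=L(z,\lambda)-\nabla L(z,\lambda)^Th+\tfrac12h^THh+O(\|h\|^3).$$

Combining these three formulas gives

$$2\big(P_c(z)-P_c(z^*)\big)-\nabla P_c(z)^Th=\big(\nabla L(z,\lambda)-Hh\big)^T(h+d)+O(\|h\|^3).$$

The right side is $O(\|h\|^3)$ by (5.3) and (5.5). ∎

Now assume H 5.1 and fix $c\ge c_0$. Let $\kappa_0$ be given by Theorem 3.1(3); it does not depend on $c$. By (2.7), (2.10) and Lemma 5.2, there is $\varepsilon\in(0,1]$ such that, for $h=z-z^*$ with $\|h\|\le\varepsilon$, the estimate (5.1) holds and

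$$\nabla P_c(z)^Th\ge\kappa_0\|h\|^2,\qquad \kappa_0\|h\|\le\|\nabla P_c(z)\|\le12\ell\|h\|,\tag{5.6}$$

$$\kappa_0\|h\|^2\le P_c(z)-P_c(z^*)\le6\ell\|h\|^2 .\tag{5.7}$$

**Lemma 5.3.** Let $\zeta=\min\{\frac12,\kappa_0/(240\ell)\}$. There is a constant $C_1$ such that, if $0<R\le\varepsilon/2$ and $\|z-z^*\|\le\zeta R$, then Algorithm A returns a vector $s$ with $\|z+s-z^*\|\le C_1R^2$.

*Proof.* Put $h=z-z^*$ and $h_j=h+Ru_j$, so that $R/2\le\|h_j\|\le3R/2$. By (5.6), $\|w_j\|\le24\ell R$, and

$$\begin{aligned}R\,w_j^Tu_j&=\nabla P_c(z^*+h_j)^T(h_j-h)-R\,\nabla P_c(z)^Tu_j\\&\ge\Big(\frac{\kappa_0}4-18\ell\zeta-12\ell\zeta\Big)R^2\ge\frac{\kappa_0}{8}R^2 .\end{aligned}$$

Since $u_j$ is orthogonal to $w_1,\dots,w_{j-1}$, the distance from $w_j$ to their span is at least $\kappa_0R/8$. The matrix with rows $w_j^T/R$ thus has bounded entries and a determinant of absolute value at least $(\kappa_0/8)^N$. Its inverse is uniformly bounded.

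Subtracting (5.1) at $z$ from (5.1) at $z+Ru_j$ gives $w_j^T(z^*-z)=b_j+O(R^3)$. Hence $w_j^T(z+s-z^*)=O(R^3)$ for all $j$, and the claim follows. ∎

**Theorem 5.1.** Under H 2.1 and H 5.1, there is $c^*$ such that for every $c\ge c^*$ the point $z^*$ has a neighborhood $U_c$ with the following property. If an iterate of Algorithm B lies in $U_c$ while the penalty parameter equals $c$, then the parameter never changes again. Moreover, either the algorithm stops at $z^*$, or $z^k\to z^*$ and

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

In particular, this holds if $z^*$ is an accumulation point and the parameter is eventually constant and at least $c^*$.

*Proof.* Let $L_v$ be a Lipschitz constant of $v$ on the unit ball about $z^*$, and put $c^*=\max\{c_0,L_v/\kappa_0\}$. By (5.6), $v\le c\|\nabla P_c\|$ on the $\varepsilon$-ball about $z^*$. So $c$ is not doubled in this ball, and the algorithm can stop there only at $z^*$.

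Choose $\varepsilon'>0$ with $\varepsilon'+\max\{3\varepsilon',(12\ell\varepsilon')^{2/3}\}\le\varepsilon$, and set

$$U_c=\{z:\ \|z-z^*\|<\varepsilon',\ \ P_c(z)-P_c(z^*)<\kappa_0\varepsilon'^2\}.$$

Let $z^k\in U_c$. Then $z^k+d^k$ lies in the $\varepsilon$-ball, and so does $z^k+s^k$ if the iteration is successful. By (2.12) and (5.7), $z^{k+1}\in U_c$. In an infinite run, (2.12) and (5.6) therefore give $\gamma_k\to0$ and $z^k\to z^*$.

Suppose that infinitely many iterations are unsuccessful, so that $K\to\infty$. By (5.6), $R_k\to0$ and $R_k/\|z^k-z^*\|\to\infty$. Lemma 5.3 then applies for all large $k$, and it gives

$$\|s^k\|\le\|z^k-z^*\|+C_1R_k^2\le R_k,\qquad \|\nabla P_c(z^k+s^k)\|\le12\ell C_1K^2\gamma_k^2\le K^3\gamma_k^2 .$$

So all late iterations are successful, which is a contradiction.

Thus $K$ is eventually constant, and (2.11) holds for all large $k$. By (5.6),

$$\kappa_0\|z^k+s^k-z^*\|\le K^3(12\ell)^2\|z^k-z^*\|^2 .$$

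By Step 3 and (5.7), $\kappa_0\|z^{k+1}-z^*\|^2\le6\ell\|z^k+s^k-z^*\|^2$. These two inequalities give the quadratic rate. ∎

## 6. Complementarity Constraints

We return to (1.1), with $z=(x,y)$. The data are assumed to have locally Lipschitz second derivatives, and the reformulations below are localized as in Remark 2.1.

Since LICQ is no longer needed, (1.1) can be written directly in the form (1.2). One choice is Stein's lifting [20], with an additional vector $t$ and componentwise operations:

$$g(z)\le0,\qquad y-\max\{t,0\}^3=0,\qquad G(z)-\max\{-t,0\}^3=0 .\tag{6.1}$$

Another is the product form, whose K-T points are the strongly stationary points of (1.1) [21]:

$$g(z)\le0,\qquad -y\le0,\qquad -G(z)\le0,\qquad y^TG(z)\le0 .\tag{6.2}$$

Put $v_0=\|\max\{g,0\}\|_1+\|\min\{y,G\}\|_1$, and let $h_y$ denote the $y$-part of a direction $h$. In the next theorem, any number of pairs may satisfy $y_j^*=G_j(z^*)=0$.

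**Theorem 6.1.** (1) Let $z^*$ be a local solution of (1.1). Suppose that, near $z^*$, the distance to the feasible set is at most a constant times $v_0$. Put $t_j^*=(y_j^*-G_j(z^*))^{1/3}$. Then, for all large $c$, the function $P_c$ of (6.1) has a local minimum at $(z^*,t^*)$, with value $f(z^*)$.

(2) Let $z^*$ be a K-T point of (6.2). Suppose that the condition in H 5.1 holds for those nonzero $h\in C(z^*)$ that satisfy $h_y^TG'(z^*)h=0$. Then the conclusion of Theorem 5.1 holds for (6.2).

*Proof.* (1) Since $f$ is locally Lipschitz, $z^*$ is a local minimizer of $f+cv_0$ for large $c$. For each $j$, the minimum of the two cubes in (6.1) is zero. Hence the violation of (6.1) satisfies $v(z,t)\ge v_0(z)$, while $v(z^*,t^*)=0$. So $(z^*,t^*)$ locally minimizes $\theta_c$, and Theorem 3.1 applies.

(2) Let $h\in C(z^*)$. The linearized constraints give $G_j'(z^*)h=0$ if $y_j^*>0$, and $h_{y,j}=0$ if $G_j(z^*)>0$. For the remaining indices, both quantities are nonnegative. Thus $h_y^TG'(z^*)h\ge0$, and only the case of strict inequality needs attention.

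Adding $\tau(0,G(z^*),y^*,1)$, $\tau\ge0$, to a K-T multiplier gives another K-T multiplier. It changes the Lagrangian by $\tau(y-y^*)^T(G(z)-G(z^*))$, and so it adds $2\tau h_y^TG'(z^*)h$ to $h^THh$. The sum is positive for large $\tau$. Hence H 5.1 holds. ∎

The bound assumed in part (1) always holds when $g$ and $G$ are affine [22], even at solutions that are not strongly stationary. Theorem 6.1 is local. At degenerate points, (6.1) and (6.2) may violate the error bound of Theorem 3.2, so case (2) of Theorem 4.1 is not excluded for them.

## 7. Conclusion

A smoothing parameter proportional to the squared length of the step turns the linearized $\ell_1$ subproblem into a function with a locally Lipschitz gradient. Under H 2.1, this function has the same stationary points and minimizers as the $\ell_1$ penalty. A differentiable exact penalty therefore needs neither linear independence nor a continuous multiplier function. For large penalty parameters, the resulting method is locally Q-quadratic under H 5.1. The construction requires a bound on the second derivatives and one convex subproblem per evaluation; its numerical performance has not been tested.
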